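# Approximate Perturbation Resilience without Large Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering instance is $(\alpha,\epsilon)$-perturbation resilient if multiplying its distances by factors in $[1,\alpha]$ changes the optimal clustering on at most an $\epsilon$ fraction of the points. Balcan and Liang, who introduced this notion, solved exactly resilient instances at $\alpha=1+\sqrt2$. For $k$-median with $\epsilon>0$, they needed $\alpha>2+\sqrt3$ and clusters of at least $30\epsilon n$ points.

We show that neither extra requirement is necessary. For every fixed $\alpha>1+\sqrt2$, we give a deterministic polynomial-time algorithm that finds a clustering $\epsilon$-close to the optimum, whatever $\epsilon$ and the cluster sizes are. In fact, on every metric instance it returns $k$ centers that are exactly optimal for some $\alpha$-perturbation. Such a guarantee was previously known for $\alpha>3$. When all clusters have $\Omega(\epsilon n)$ points, we also obtain a polynomial-time approximation scheme.

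## 1. Introduction

The distances in a clustering problem are usually estimates, so an optimal clustering is informative only if it survives moderate changes to them. Bilu and Linial [6] proposed studying instances with this property. For center-based objectives such as $k$-median, the optimum can be found efficiently if it is unchanged by perturbations of factor $3$ [3]. This factor was lowered to $1+\sqrt2$ by Balcan and Liang [5], and to $2$ by Angelidakis, Makarychev and Makarychev [2].

A single point lying between two clusters destroys exact resilience. Balcan and Liang therefore also allowed an $\epsilon$ fraction of the points to move. Let $\rho$ be the fraction of the points in the smallest optimal cluster. Their algorithm finds a $(1+5\epsilon/\rho)$-approximation for $k$-median when $\alpha>2+\sqrt3$ and $\epsilon\le\rho/30$.

Their two theorems suggest a question: *does the constant $1+\sqrt2$ survive the passage to $\epsilon>0$, even with no assumption on cluster sizes?* Without that assumption, the $\epsilon n$ exceptional points can form an arbitrary hard instance. This instance can carry most of the cost and compete with the other points for centers. We show that the answer is nevertheless yes, for every $\alpha$ above $1+\sqrt2$.

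**Our Results.** Following Makarychev and Makarychev [13], call an algorithm *$\alpha$-certified* if, on every input, it returns an $\alpha$-perturbation together with an optimal solution of the perturbed instance. In Section 3 we give a deterministic polynomial-time $\alpha$-certified algorithm for $k$-median, for every fixed $\alpha>1+\sqrt2$.

In Section 4 we apply it to $(\alpha,\epsilon)$-perturbation resilient instances. Its output is $\epsilon$-close to the optimum, and it needs to know neither $\epsilon$ nor $\rho$. Recomputing the centers gives a $\frac{\rho+\epsilon}{\rho-\epsilon}$-approximation whenever $\epsilon<\rho$. Guessing a few centers gives an approximation scheme whenever $\epsilon/\rho$ is bounded. This improves the resilience factor, the size condition and the approximation ratio of [5].

**Related Work.** To our knowledge, the best previous certified algorithm for $k$-median is the local search of [13], which requires $\alpha>3$. It also gives the best previous threshold for $\epsilon$-close recovery. Cohen-Addad and Schwiegelshohn [10] had shown that local search solves exactly resilient instances for $\alpha>3$, and that this analysis is essentially tight. Approximation ratios below $1+\sqrt2$ are known [9, 7], down to $1+2/e+\upsilon$ for any $\upsilon>0$ [15]. However, low cost does not imply optimality under a perturbation. Without a size assumption, $k$-median remains APX-hard on $(\alpha,\epsilon)$-perturbation resilient instances [4], so closeness is the natural goal there.

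We use several earlier ideas. Charging a price per center is due to Jain and Vazirani [12]. Our opening rule is a variant of the greedy algorithm of Jain et al. [11], with distances inflated in the bids as in Charikar et al. [8]. The radii $r_x$ are those of Mettu and Plaxton [14]. The walk in Section 3.5, with its logarithmically many phases and unpaid centers at adjustable offsets, is adapted from Cohen-Addad et al. [9], who built on Ahmadian et al. [1].

That walk leaves $O(\log n)$ unpaid centers, and the treatment of them in [9] preserves only approximate cost. Our main new step is a perturbation under which good solutions differ from the greedy one in only $O(1)$ centers at each distance scale. The perturbed instance can then be solved exactly by dynamic programming, and the size of its optimum steers the walk.

## 2. Notation and Preliminaries

An instance consists of a set $S$ of $n$ points, a rational metric $d$ on $S$, and an integer $1\le k<n$. The $k$-median problem asks for a set $O\subseteq S$ of $k$ centers minimizing $\sum_p d(p,O)$, where $d(p,O)=\min_{f\in O}d(p,f)$. Assigning each point to a cheapest center gives a clustering. Let $C_1,\dots,C_k$ be the optimal clusters, with centers $c_1,\dots,c_k$, and let $\rho=\min_i|C_i|/n$.

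**Definition 2.1.** An *$\alpha$-perturbation* is any function $d':S\times S\to\mathbb R_{\ge0}$ with $d\le d'\le\alpha d$. The value $d'(p,f)$ is the cost of serving $p$ from $f$.

As in the definition in [5], $d'$ is not required to be symmetric or to satisfy the triangle inequality. Note 4.1 treats symmetric perturbations.

**Definition 2.2.** A clustering $C_1',\dots,C_k'$ is *$\epsilon$-close* to the optimum if $\sum_i|C_i\setminus C_i'|\le\epsilon n$ after reindexing. The instance is *$(\alpha,\epsilon)$-perturbation resilient* if every optimal clustering of every $\alpha$-perturbation is $\epsilon$-close to the optimum.

We write $x^+=\max\{x,0\}$, and $\mathbb B(x,r)$ for a closed ball in $S$. An empty minimum is $\infty$. The smallest and largest positive distances are $d_{\min}$ and $d_{\max}$.

## 3. $\alpha$-Certified Clustering for the $k$-Median Objective

**Theorem 3.1.** *For every fixed $\alpha>1+\sqrt2$, there is a deterministic polynomial-time algorithm that, on any instance, outputs $k$ centers and an $\alpha$-perturbation under which they are optimal.*

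**Intuition.** Replace the bound $k$ by a price $\lambda$ per center. We greedily open well-separated centers, each paid for by its own group of points. We then keep the distances that this solution uses and stretch the others by about $1+\sqrt2$. Afterwards, every substantial change to the solution loses a constant fraction of $\lambda$.

To move gradually between greedy solutions, we allow a few unpaid centers at each distance scale. The greedy solution may then be suboptimal, but the true optimum differs from it in few centers per scale and can be computed. At some step the size of this optimum crosses $k$. There we join the small scales of one near-optimal solution to the large scales of another, obtaining a near-optimal solution with exactly $k$ centers. It follows that the best solution with $k$ centers is also within reach of the dynamic program.

Fix a rational $\gamma$ with $1+\sqrt2<\gamma<\min\{\alpha,5/2\}$, and let $b=1-1/\gamma\in(0.585,0.6)$. For a rational $\delta\in(0,1/100]$, put
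$$\kappa=\delta^3,\qquad \sigma=\kappa/100,\qquad \gamma_1=(1+\sigma)^2\gamma,\qquad \Gamma=\gamma+2\delta,\qquad \theta=1-4\delta .$$
Choose $\delta$ so small that $\Gamma/((1-\delta)\theta)\le\min\{\alpha,3\}$. Note that $\Gamma\ge\gamma_1+\delta$. In this section, constants hidden in $O(\cdot)$ depend only on $\delta$.

The constant $1+\sqrt2$ comes from the following fact.

**Fact 3.1.** *If $d(p,s)\le t/\gamma$ and $d(s,f)\ge bt$, then $\gamma d(p,f)\ge t-(\gamma-1)d(p,s)\ge d(p,s)$.*

*Proof.* Since $\gamma\ge1+\sqrt2$, we have $\gamma b=\gamma-1\ge1+1/\gamma$. Hence $\gamma d(p,f)\ge t+t/\gamma-\gamma d(p,s)\ge t-(\gamma-1)d(p,s)$. The second inequality restates $\gamma d(p,s)\le t$. ∎

### 3.1. Greedy Schedules

Fix a *price* $\lambda>0$ and a *tolerance* $0\le\xi\le\sigma^2\lambda/n$. For $x\in S$, define $r_x$ by
$$\sum_p(r_x-d(p,x))^+=\lambda .$$
Then $\lambda/n\le r_x\le\lambda$ and $|r_x-r_{x'}|\le d(x,x')$.

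A *time* is an integer power $t$ of $1+\sigma$, and $t^-=t/(1+\sigma)$ is the preceding time. We open finitely many centers, each at some time and with some *offset* $u\ge0$. Let $D_t(x)$ be the minimum of $d(x,g)+u$ over the centers $g$ opened at times up to and including $t$. Let $D(x)$ be this minimum over all open centers. These functions are $1$-Lipschitz. A point $x$ is *blocked* at time $t$ if $D_t(x)\le bt+\xi$.

**Definition 3.2.** A *star* at time $t$ consists of a center $s$, opened with offset $0$, a set $P$ of *payers*, and a number $m_p$ for each payer, such that:

- (S1) $D_{t^-}(s)>bt$;
- (S2) $\gamma d(p,s)<m_p\le\min\{t,D_{t^-}(p)\}$ for all $p\in P$, and $\sum_{p\in P}(m_p-\gamma d(p,s))\ge\lambda$;
- (S3) every point $p$ of $N_s=\mathbb B(s,\delta t)$ is a payer, with $m_p\ge t/2$.

Two stars at time $t$ are *compatible* if their centers are more than $bt$ apart and their payer sets are disjoint. A *spare* at time $t$ is a center $g$ with any offset and no payers, such that $r_g\le t\le8r_g$.

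**Definition 3.3.** A *schedule* has one *layer* for each time $t$, consisting of pairwise compatible stars and at most three spares. Every point $x$ that is not blocked at time $t$ must satisfy
$$\sum_p\big(\min\{t,D_t(p)\}-\gamma d(p,x)\big)^+\le\lambda+n\xi. \tag{M}$$

Decreasing $D_t$ preserves condition (M). We name a star by its center $s$ and write $t_s$ for its time. Every nonempty layer has $t\ge\lambda/n$, and hence $\xi\le\sigma^2t$.

**Lemma 3.4.** *Every schedule has the following properties.*

1. *Each $x$ is blocked at all times $t\ge7r_x$. Moreover, $D(x)\le5r_x$, and $\min\{t,D_{t^-}(x)\}\le8r_x$ for all $t$.*
2. *Each star has $r_s\le t_s\le8r_s$ and $|N_s|\le3\lambda/t_s$.*
3. *Distinct stars $s,s'$ have $d(s,s')>b\max\{t_s,t_{s'}\}$ and disjoint payer sets.*

*Proof.* (1) Suppose $x$ is not blocked at a time $t\ge7r_x$. Each $p$ with $d(p,x)<r_x$ contributes at least $bt-(\gamma+1)d(p,x)\ge3.5(r_x-d(p,x))$ to (M). These contributions total at least $3.5\lambda$, a contradiction. Now take a time $t_0\in[7r_x,8r_x]$. Then $D_{t_0}(x)\le5r_x$, and the other two statements follow.

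(2) Condition (S2) gives $r_s\le t_s$. By (S1) and $\xi\le\sigma^2t_s$, the point $s$ is not blocked at $t_s^-$. So $t_s^-<7r_s$, and (M) applies to $s$ at time $t_s^-$. Each point of $N_s$ contributes at least $(b-\delta-\gamma\delta)t_s\ge t_s/2$ to that sum. This argument uses (M) only before time $t_s$.

(3) Separation follows from (S1) and compatibility. Suppose $p$ pays for $s$ and $t_s<t_{s'}$. Fact 3.1 gives $\gamma d(p,s')\ge d(p,s)\ge D_{t_{s'}^-}(p)$, so $p$ cannot pay for $s'$. ∎

**Lemma 3.5.** *Fix the layers before time $t$, and let $\mathcal A$ be any family of stars at time $t$. If (M) fails at $t$ when just the centers of $\mathcal A$ are opened at that time, then we can efficiently find a star compatible with every member of $\mathcal A$.*

*Proof.* Let (M) fail at $x$. Put $m_p=\min\{t,D_t(p)\}$, and let the payers be the points with $m_p>\gamma d(p,x)$. Since $D_t(x)>bt$, this is a star, and its center is more than $bt$ from every center of $\mathcal A$. If $p$ pays for $s\in\mathcal A$, then Fact 3.1 gives $\gamma d(p,x)\ge d(p,s)\ge m_p$. So $p$ does not pay for $x$. ∎

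Thus any valid initial sequence of layers can be *completed greedily* to a schedule with no further spares. Only layers with $\lambda/n\le t\le8\lambda$ can be nonempty.

### 3.2. Constructing the Perturbations

Let $\Sigma$ be a schedule. Its *cells* are the balls $B_s=\mathbb B(s,\delta^2t_s)$ around its stars, and the single points outside these balls. The cells partition $S$.

**Definition 3.6.** A *row of $\Sigma$* for a point $p$ consists of a budget $y_p$ and costs $c(p,f)$ for $f\in S$, defined as follows.

- If $p$ pays for $s$, let $y_p=m_p-(\gamma-1)d(p,s)$. The *home cell* of $p$ is $B_s$. For $f\in B_s$, let $c(p,f)=d(p,f)$ if $p\in N_s$, and $c(p,f)=d(p,s)$ otherwise.
- If $p$ is not a payer, choose any open center $g$ with $d(p,g)\le D(p)$, and let $y_p=(1-\kappa)d(p,g)$. The home cell of $p$ is the cell of $g$, and $c(p,f)=y_p$ on this cell.
- Outside the home cell, let $c(p,f)=\Gamma d(p,s)$ if $f\in B_s$, and $c(p,f)=\Gamma d(p,f)$ if $f$ lies in no ball $B_s$.

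Let $\tau_f\le8r_f$ be the first time at which $f$ is blocked, and put
$$a_p(f)=\min\{(1+\sigma)\tau_f,\ D_{\tau_f^-}(p)\}.$$
Multiplying (M) at time $\tau_f^-$ by $(1+\sigma)^2$ gives
$$\sum_p\big(a_p(f)-\gamma_1d(p,f)\big)^+\le(1+\sigma)^3\lambda. \tag{3.1}$$

**Lemma 3.7.** *Every row has the following properties.*

1. *$(1-3\delta)d(p,f)\le c(p,f)\le\Gamma d(p,f)/(1-\delta)$, and $y_p\le8r_p$.*
2. *If $f\in B_s$ and $c(p,f)<y_p$, then $p$ pays for $s$.*
3. *If $f$ lies in no ball $B_s$, then $y_p-c(p,f)\le(1-\kappa)\big(a_p(f)-\gamma_1d(p,f)\big)^+$.*
4. *If $c(p,f)<y_p$, then $d(p,f)\le9\min\{r_p,r_f\}$.*

*Proof.* (1) If $p\notin N_s$, then all distances from $p$ to $B_s$ lie between $(1-\delta)d(p,s)$ and $(1+\delta)d(p,s)$. This gives the bounds on $c$. The bound on $y_p$ follows from Lemma 3.4(1).

(2) If $p$ does not pay for $s$, then $c(p,f)$ is $y_p$ or $\Gamma d(p,s)$. A nonpayer has $y_p\le D(p)\le d(p,s)$. A payer of another star has $y_p\le\gamma d(p,s)$, by Fact 3.1 and Lemma 3.4(3).

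(3) We may assume $y_p>c(p,f)=\Gamma d(p,f)$. Write $\tau=\tau_f$, so that $D_\tau(f)\le b(1+\sigma)\tau$. For any number $v$,
$$\gamma d(p,f)<v\le D_\tau(p)\quad\Longrightarrow\quad v\le a_p(f). \tag{3.2}$$
Indeed, $v\le d(p,f)+D_\tau(f)<v/\gamma+b(1+\sigma)\tau$ gives $v<(1+\sigma)\tau$, and $v\le D_{\tau^-}(p)$ is clear.

If $p$ is not a payer, apply (3.2) to $v=d(p,g)$. This gives $y_p\le(1-\kappa)a_p(f)$, which suffices.

Suppose $p$ pays for $s$. Fact 3.1 forces $d(s,f)<bt_s$, so $\tau\le t_s$. Then $m_p\le a_p(f)$, by (S2) if $\tau=t_s$ and by (3.2) if $\tau<t_s$. Since $f\notin B_s$,
$$(\gamma-1)d(p,s)+\delta d(p,f)\ge\delta d(s,f)\ge\kappa t_s\ge\kappa m_p .$$
Hence $y_p-\Gamma d(p,f)\le(1-\kappa)m_p-\gamma_1d(p,f)$, which again suffices.

(4) Part (1) gives $d(p,f)\le9r_p$. If $f$ lies in no ball, part (3) gives $\gamma_1d(p,f)<a_p(f)\le9r_f$. If $f\in B_s$, part (2) gives $d(p,f)\le t_s/2\le4r_s$, while $r_f\ge r_s-\delta^2t_s\ge r_s/2$. ∎

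To *demote* a star is to replace it by a spare with the same center and offset $0$. This leaves every $D_t$ unchanged. The lemmas above apply to the result even if one layer now has four spares.

**Definition 3.8.** Let $\Sigma^\circ$ be obtained from $\Sigma$ by demoting at most one star. A *table of $\Sigma$* gives each point a row of $\Sigma$ or a row of $\Sigma^\circ$. It is *pure* if all its rows are rows of $\Sigma$.

Mixed tables will let us remove a star one row at a time. Let $K\ge9$ be a constant, to be fixed in Section 3.4, and put $\hat\lambda=(1-\kappa/2)\lambda$. A table defines penalties and an objective on all sets $O\subseteq S$:
$$\pi_p=\max\Big\{y_p,\ \theta\min_f\big(d(p,f)+Kr_f\big)\Big\},\qquad \Psi(O)=\sum_p\min\{\pi_p,c(p,O)\}+\hat\lambda|O| .$$
The *excess* of $O$ is $(\Psi(O)-\min\Psi)/\lambda$. The penalties prevent distant scales from interacting. We remove them in Lemma 3.11.

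### 3.3. Structure of Near-Optimal Solutions

Fix a table. In this subsection, stars and cells are those of $\Sigma^\circ$, and $Z$ is the set of its spares. For each star $s$, let $s^*\in B_s$ minimize $\sum_{p\in N_s}d(p,s^*)$. Let $R$ be the set of all $s^*$, and let $T=R\cup Z$.

The balls $Q_s=\mathbb B(s,t_s/4)$ are disjoint by Lemma 3.4(3). Call $O$ *tidy* if there is no star $s$ for which $O\cap Q_s$ is a single point of $B_s\setminus\{s^*\}$.

Put $\tilde r_x=r_s$ for $x\in Q_s$, and $\tilde r_x=r_x$ for all other points. With $\Lambda=144K/\delta$, *block $j$* consists of the points with $\Lambda^j\le\tilde r_x<\Lambda^{j+1}$. Each $Q_s$ lies in one block.

**Theorem 3.9.** *There is a constant $C$, depending only on $\delta$, such that every tidy set $O$ of excess at most $E$ has at most $C(\log K+E)$ points of $O\triangle T$ in each block.*

We first prove three claims.

**Claim 3.1.** *If $c(p,f)<\pi_p$, then $p$ and $f$ lie in the same or adjacent blocks. Each block contains at most $\nu$ spares, where $1\le\nu=O(\log K)$.*

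*Proof.* For $x\in Q_s$ we have $r_x\le r_s+t_s/4\le3r_s$. Also $D_{t_s^-}(x)>(b-\frac14)t_s>t_s/3$, so $r_x\ge t_s/24\ge r_s/24$ by Lemma 3.4. Thus $r_x/3\le\tilde r_x\le24r_x$ for all $x$.

Let $c(p,f)<\pi_p$. We show that $d(p,f)\le(K/\delta)\min\{r_p,r_f\}$. If $\pi_p=y_p$, use Lemma 3.7(4). Otherwise, $(1-3\delta)d(p,f)$ is less than both $\theta(d(p,f)+Kr_f)$ and $\theta Kr_p$, which gives the bound. So $r_p$ and $r_f$ are within a factor $2K/\delta$, and $\tilde r_p$ and $\tilde r_f$ are within a factor $\Lambda$.

A spare in block $j$ has its time in $[\Lambda^j/24,\,24\Lambda^{j+1}]$. This interval contains $O(\log K)$ times, each with at most four spares. ∎

Claim 3.1 lets us *splice* two sets $O_1,O_2$. Label each block "1", "2" or "shared", with at least two shared blocks between any 1 and any 2. Let $A$ agree with $O_1$, $O_2$ or $O_1\cup O_2$ on each block, according to its label. Define $A'$ in the same way with 1 and 2 exchanged. On any three consecutive blocks, one of $A,A'$ contains $O_1$ and the other contains $O_2$. Therefore
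$$\Psi(A)+\Psi(A')\le\Psi(O_1)+\Psi(O_2)+\lambda\,\big|(O_1\triangle O_2)\cap\text{shared blocks}\big| . \tag{3.3}$$

**Claim 3.2.** *Every set can be made tidy without changing its size or increasing $\Psi$.*

*Proof.* If $O\cap Q_s=\{f\}\subseteq B_s$, replace $f$ by $s^*$. Rows of points outside $N_s$ are constant on $B_s$. A point $p\in N_s$ was paying $d(p,f)\le2\delta t_s$, because $\pi_p\ge y_p>2\delta t_s$ and centers outside $Q_s$ cost more than $2\delta t_s$. By the choice of $s^*$, the total cost of $N_s$ does not increase. ∎

**Claim 3.3.** *If a tidy set $O$ agrees with $T$ outside $J\ge1$ consecutive blocks, then*
$$\Psi(O)-\Psi(T)\ge\lambda\Big(\frac\kappa9|O\triangle T|-8\nu J\Big).$$

*Proof.* Suppose a star $s_0$ of $\Sigma$ was demoted. For each payer $p$ of $s_0$ that has its row from $\Sigma$, lower $y_p$ to $c(p,B_{s_0})$ for this proof, keeping $\pi_p$ unchanged. Now no row from $\Sigma$ has $c(p,f)<y_p$ with $f\in B_{s_0}$. The sum of $c(p,s_0)-y_p$ over these payers is at most $|N_{s_0}|\delta^2t_{s_0}\le\lambda$.

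For a subset $A$ of a cell $U$, let $G(A)=\sum_p(y_p-c(p,A))^+$. Define
$$h_U(A)=\begin{cases}\hat\lambda(|A|-1)-G(A)+G(\{s^*\})&\text{if }U=B_s,\\ \hat\lambda|A|-G(A)&\text{otherwise,}\end{cases}$$
$$e_p(O)=\min\{\pi_p,c(p,O)\}-y_p+\sum_U\big(y_p-c(p,O\cap U)\big)^+ .$$
Up to a constant independent of $O$,
$$\Psi(O)=\sum_pe_p(O)+\sum_Uh_U(O\cap U). \tag{3.4}$$
Since $\pi_p\ge y_p$, each $e_p(O)$ is nonnegative and depends only on the three blocks around $p$.

*The terms for $O$.* If $f$ lies in no ball $B_s$, then Lemma 3.7(3) and (3.1) give $G(\{f\})\le(1-\kappa)(1+\sigma)^3\lambda$. So $h_U(A)\ge\kappa\lambda|A|/3$ for these cells.

If $A\subseteq B_s$ is nonempty, then only payers of $s$ contribute to $G(A)$, by Lemma 3.7(2). Those in $N_s$ contribute $y_p-d(p,A)$, and the others contribute $y_p-d(p,s)$. Thus $s^*$ maximizes $G$ among the points of $B_s$, and $G(\{s^*\})\ge G(\{s\})\ge\lambda$ by (S2). Also $G(A)\le G(\{s\})+3\delta^2\lambda$, by Lemma 3.4(2). It follows that
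$$h_{B_s}(A)\ge\frac{\kappa\lambda}3\,\big||A|-1\big|\qquad\text{for all }A\subseteq B_s .$$

Let $a=|O\cap B_s|$ and $a'=|O\cap(Q_s\setminus B_s)|$. The cells in $Q_s$ contribute at least $\kappa\lambda(a'+|a-1|)/3$. If $a'+|a-1|=0$, then $O$ agrees with $R$ on $Q_s$, by tidiness. Otherwise they differ there in at most $a'+a+1\le3(a'+|a-1|)$ points. So the cells in the $J$ blocks contribute at least $\kappa\lambda/9$ per point of $O\triangle R$ in these blocks. Their total is at least $\frac{\kappa\lambda}9(|O\triangle T|-\nu J)$.

*The terms for $T$.* We have $h_U(T\cap U)\le\lambda|Z\cap U|$. These terms total at most $\nu J\lambda$ over the $J$ blocks.

If $p$ pays for a star $s$, then the summand for $U=B_s$ in $e_p(T)$ is at most $y_p-c(p,T)$. If $p$ has a nonpayer row, then $c(p,T)\le y_p$, since $T$ meets its home cell. The remaining points are the payers of $s_0\in T$ treated above. So, apart from a total error of at most $\lambda$,
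$$e_p(T)\le\sum_g(y_p-c(p,g))^+,$$
where $g$ ranges over the spares outside the balls $B_s$. Only points within one block of the $J$ blocks can have $e_p(O)\ne e_p(T)$. They contribute only to spares in $J+4$ blocks, and each such spare has $G(\{g\})\le\lambda$. So their terms $e_p(T)$ total at most $\nu(J+4)\lambda+\lambda$.

Substituting these bounds in (3.4) proves the claim. ∎

*Proof of Theorem 3.9.* Fix a block $j$. Let $X_m$ count the points of $O\triangle T$ in blocks $j-m,\dots,j+m$. Let $A$ agree with $O$ on these blocks, with $O\cup T$ on the next two blocks on each side, and with $T$ elsewhere. Then $A$ is tidy. The opposite splice has $\Psi(A')\ge\Psi(O)-E\lambda$. Hence Claim 3.3 and (3.3) give
$$\frac\kappa9X_m-8\nu(2m+5)\le\frac{\Psi(A)-\Psi(T)}\lambda\le E+X_{m+2}-X_m .$$
Iterating over even $m$, and using $X_m\le n$, we get
$$X_0\le\sum_{i\ge0}\frac{E+8\nu(4i+5)}{(1+\kappa/9)^{i+1}}=O(\log K+E).\qquad∎$$

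### 3.4. Getting Exactly $k$ Centers

Put $W=C(\log K+16)$ and $E^*=32+6W$. Since $E^*=O(\log K)$, we can now fix an integer $K$ with $K\ge2E^*+20$. A table is *successful* if some set of exactly $k$ centers has excess at most $E^*$.

**Lemma 3.10.** *If $O_1$ and $O_2$ have excess at most $16$ and $|O_1|\le k\le|O_2|$, then the table is successful.*

*Proof.* Make both sets tidy. By Theorem 3.9, they differ in at most $2W$ points per block. Let $A_j$ agree with $O_2$ below block $j$, with $O_1\cup O_2$ on blocks $j$ and $j+1$, and with $O_1$ above. By (3.3), $A_j$ has excess at most $32+4W$.

As $j$ increases, $A_j$ passes from $O_1$ to $O_2$, and its size grows by at most $2W$ per step. So $k-2W\le|A_j|\le k$ for some $j$. Adding arbitrary points to reach size $k$ raises the excess by at most $2W$. ∎

In an unsuccessful table, therefore, the sets of excess at most $16$ either all have fewer than $k$ points or all have more. We say that its *side* is *low* or *high*, respectively.

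**Lemma 3.11.** *In polynomial time we can decide whether a table is successful, low or high. From a successful table we can compute $k$ centers and an $\alpha$-perturbation under which they are optimal.*

*Proof.* The dynamic program of Appendix A makes the decision. For a successful table, it also returns a minimizer $O$ of $\Psi$ among all sets of size $k$.

We claim that $d(f,O)\le Kr_f$ for every $f$. Otherwise, take a counterexample with $r_f$ smallest, and let $p\in\mathbb B(f,r_f)$. Then $d(p,O)>(K-1)r_f$. For every $f'$, the quantity $d(p,f')+Kr_{f'}$ is at least $d(p,O)$ if $r_{f'}<r_f$, and at least $Kr_f$ otherwise. So $p$ pays at least $\theta(K-1)r_f$ in $\Psi(O)$, whereas $c(p,f)\le3r_f$. There are at least $\lambda/r_f$ such points. Adding $f$ to $O$ thus lowers $\Psi$ by at least $(\theta(K-1)-4)\lambda>E^*\lambda$, a contradiction.

The claim gives $\pi_p\ge\theta d(p,O)$ for all $p$. Let $g_p$ be a point of $O$ nearest to $p$, and define
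$$d'(p,g_p)=\frac{\min\{\pi_p,c(p,g_p)\}}\theta,\qquad d'(p,f)=\frac{c(p,f)}\theta\quad(f\ne g_p).$$
By Lemma 3.7(1), $d\le d'\le\alpha d$. Every set $O'$ of size $k$ has $d'$-cost at least $(\Psi(O')-\hat\lambda k)/\theta$, with equality for $O$. Hence $O$ is optimal under $d'$. ∎

**Lemma 3.12.** *Two unsuccessful tables at the same price that differ in one row have the same side.*

*Proof.* Let $O_1,O_2$ minimize their objectives $\Psi_1,\Psi_2$. In a minimizer each point pays at most $\lambda$, since it could open a center at itself. Changing the row of $p$ multiplies its costs by at most $3$, and leaves its budget at most $8\lambda$, by Lemma 3.7(1). So under the other table, $p$ pays at most $8\lambda$ for the same set. Therefore
$$\Psi_1(O_2)\le\Psi_2(O_2)+8\lambda\le\Psi_2(O_1)+8\lambda\le\Psi_1(O_1)+16\lambda .$$
Now apply Lemma 3.10 to the first table. ∎

### 3.5. Finding a Successful Table

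The algorithm tests every table it meets using Lemma 3.11, and stops at the first successful one. We describe it under the assumption that no test succeeds, and derive a contradiction.

Give each schedule a *standard* pure table, using a fixed rule for the choices in Definition 3.6. The side of a schedule is the side of this table. Any table of $\Sigma$ can be turned into the standard one, a row at a time, through tables of $\Sigma$. Testing these tables and applying Lemma 3.12 gives:

$(*)$ If the standard table of $\Sigma'$ is a table of $\Sigma$ at the same price, then $\Sigma$ and $\Sigma'$ have the same side.

Put $\zeta=\sigma^4/n^2$ and $\xi_0=\zeta\lambda/n$.

**Lemma 3.13.** *Suppose two schedules with price $\lambda$ and tolerance $\xi\le\sigma^2\lambda/n-\xi_0$ have opposite sides, agree before time $t$, and have no spares from time $t$ on. In polynomial time we can find two schedules with tolerance $\xi+\xi_0$ that have opposite sides, agree up to and including time $t$, and have no spares after $t$.*

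*Proof.* Let $H$ and $H'$ be the two layers at time $t$. We connect them through valid layers, using three kinds of moves:

- (a) insert or delete a spare with offset $8\lambda$;
- (b) change the offset of one spare by at most $\xi_0$;
- (c) demote a star, or reverse a demotion.

By Lemma 3.4(2), the center of any star at time $t$ may be used as a spare. With polynomially many moves we can insert such a spare and lower its offset to $0$. If its star is compatible with the current stars, we can then promote it. Reversing these moves deletes a star or spare, provided that (M) holds without it.

Start from $H$, and write $\mathcal A$ for the current family of stars. Process each star $q$ of $H'$ that is not already present as follows.

1. Add the center of $q$ as a spare with offset $0$.
2. While some $h\in\mathcal A$ is incompatible with $q$: demote $h$; use Lemma 3.5 to add stars compatible with $\mathcal A\cup\{q\}$ until the centers of this family satisfy (M); then delete the spare left by $h$.
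3. Promote $q$.

No star of $H'$ is ever removed, since these stars are compatible. Once all of them are present, delete the remaining stars one at a time. This takes polynomially many moves. Every layer on the way satisfies (M) and has at most three spares.

Complete each intermediate layer greedily to a schedule, keeping the given schedules at the two ends. Some two consecutive schedules have opposite sides, and their layers at time $t$ differ by one move. Choose the layer that contains the spare in case (a), has the larger offset in case (b), or contains the star in case (c). Use this layer in both schedules, and keep their later layers. We check the schedule that was altered.

In case (a), the functions $D_{t'}$ decrease only where their new value is at least $8\lambda$. All stars have time at most $8\lambda$ and so remain valid. Condition (M) is preserved, and $D\le5\lambda$ is unchanged.

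In case (b), the functions $D_{t'}$ increase by at most $\xi_0$. All stars remain valid, and (M) holds with tolerance $\xi+\xi_0$.

In both of these cases, every old row is a row of the new schedule. In case (c), the functions are unchanged, and the old schedule is a demotion of the new one. So in every case the old standard table is a table of the new schedule. By $(*)$, the sides are preserved. ∎

> **Algorithm 1** ($k$-median, $\alpha$-certified)
>
> **Input:** $S$, $d$, $k$. Test every table that arises, and stop at the first successful one.
>
> 1. Starting from $\lambda=d_{\min}/10$, multiply the price by $1+\zeta$ until it is at least $10nd_{\max}$. At each price, build a greedy schedule with tolerance $0$ and find its side.
> 2. Take consecutive prices $\lambda$ and $(1+\zeta)\lambda$ whose schedules are high and low. Regard both as schedules with price $\lambda$ and tolerance $\xi_0$.
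> 3. Apply Lemma 3.13 at each time $t\in[\lambda/n,8\lambda]$, in increasing order.
>
> **Output:** The centers and perturbation that Lemma 3.11 gives for the successful table.

*Proof of Theorem 3.1.* Suppose no test succeeds. At the first price, $r_x=\lambda$ for all $x$, and every point that is not a center pays more than $\lambda$. So $S$ minimizes $\Psi$, and the schedule is high. At the last price, a single center gives $\Psi\le\hat\lambda+3nd_{\max}<2\hat\lambda$, so the schedule is low. Hence the prices in Step 2 exist.

The greedy schedule for price $(1+\zeta)\lambda=\lambda+n\xi_0$ is valid for price $\lambda$ and tolerance $\xi_0$, with the same rows. Raising the price by a factor $1+\zeta$ raises each $r_x$ by at most this factor. So its objectives $\Psi$ and $\Psi'$ at the lower and higher price satisfy $\Psi\le\Psi'\le(1+\zeta)\Psi$. Since $\min\Psi\le n\lambda$, a minimizer of $\Psi'$ has excess at most $1$ under $\Psi$. The schedule therefore remains low.

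Step 3 has at most $1+2\ln(8n)/\sigma$ rounds, so the tolerance stays below $\sigma^2\lambda/n$. At its end, the two schedules are identical and have opposite sides, which is impossible. So some test succeeds, and Lemma 3.11 gives the required output.

**Running Time.** There are $O(n^2\log(nd_{\max}/d_{\min}))$ prices, and Step 3 tests polynomially many tables. All numbers have polynomial bit length. Each test takes polynomial time, with an exponent depending only on $\alpha$. ∎

## 4. $(\alpha,\epsilon)$-Perturbation Resilience for the $k$-Median Objective

**Theorem 4.1.** *Fix $\alpha>1+\sqrt2$, and let the instance be $(\alpha,\epsilon)$-perturbation resilient.*

1. *In polynomial time we can find a clustering that is $\epsilon$-close to the optimum and is an $\alpha$-approximation.*
2. *If $\epsilon<\rho$, we can find a $\frac{\rho+\epsilon}{\rho-\epsilon}$-approximation in polynomial time.*
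3. *Given $L\ge\epsilon/\rho$ and $\upsilon\in(0,1]$, we can find a $(1+\upsilon)$-approximation in time $n^{O(L/\upsilon)}$ times a polynomial in the input size.*

*Proof.* (1) Run Algorithm 1 and assign each point to a cheapest center under $d'$. The resulting clustering $\{C_i'\}$ is optimal under $d'$, and hence $\epsilon$-close to the optimum. The cost bound follows from $d\le d'\le\alpha d$.

(2) Index the clusters so that at most $\epsilon n$ points are misplaced, and let $\beta_i=|C_i\triangle C_i'|/|C_i|$. Then $\beta_i\le\epsilon/\rho$ and $\sum_i\beta_i\le2\epsilon/\rho$. Let $q_i\in S$ be a best center for $C_i'$, and write $F_i(x)=\sum_{p\in C_i}d(p,x)$. By the choice of $q_i$ and two uses of the triangle inequality,
$$F_i(q_i)-F_i(c_i)\le|C_i\triangle C_i'|\,d(q_i,c_i)\le\beta_i\big(F_i(q_i)+F_i(c_i)\big).$$
So $F_i(q_i)\le\frac{1+\beta_i}{1-\beta_i}F_i(c_i)$ whenever $\beta_i<1$. Output $q_1,\dots,q_k$.

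(3) This factor is at most $1+\upsilon$ when $\beta_i\le\upsilon/3$. At most $6L/\upsilon$ indices have larger $\beta_i$. Try all ways of replacing at most that many of the $q_i$ by other points, and return the cheapest solution. One trial uses $c_i$ at exactly these indices. ∎

**Note 4.1.** Suppose resilience is assumed only for symmetric perturbations. Theorem 4.1 still holds if $\min_i|C_i|\ge\epsilon n+M$, for a constant $M$ depending on $\alpha$.

To see this, run Algorithm 1 with some $\alpha_0\in(1+\sqrt2,\alpha)$, obtaining centers $O$ and an assignment $o$. Let $d''(p,q)=d(p,q)$ if $q=o(p)$ or $p=o(q)$, and $d''(p,q)=\alpha d(p,q)$ otherwise. Let $o''$ be an optimal assignment under this symmetric perturbation. By resilience, its clusters have at least $M$ points.

Let $X$ and $Y$ be the sums of $d(p,o''(p))$ and $d(p,o(p))$ over the points where the two assignments differ. Optimality of $o$ under an $\alpha_0$-perturbation gives $Y\le\alpha_0X$, and $d(f,o(f))\le\alpha_0d(f,O)$ for all $f$. Summing over the centers $f\notin O$ of $o''$, the triangle inequality gives $M\sum_fd(f,O)\le X+Y$. The $d''$-cost of $o''$ minus that of $o$ is therefore at least
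$$\alpha X-Y-\alpha\sum_fd(f,o(f))\ge\Big(\alpha-\alpha_0-\frac{\alpha\alpha_0(1+\alpha_0)}M\Big)X .$$
This is nonnegative for large $M$. So $o$ is optimal under $d''$, and hence $\epsilon$-close to the optimum.

## 5. Discussion and Open Questions

For $k$-median, approximate resilience at any factor above $1+\sqrt2$ suffices to recover all but an $\epsilon$ fraction of the optimal clustering. Cluster sizes enter Theorem 4.1 only when closeness is converted into nearly optimal cost.

For $\epsilon=0$ the factor $2$ suffices [2], and we do not know whether it suffices for all $\epsilon$. In our construction, Fact 3.1 keeps a later center from attracting the payers of an earlier one, and it fails below $1+\sqrt2$. It would also be interesting to extend the method to $k$-means, and to remove the size condition from Note 4.1. Finally, the exponent in our running time is large, and we leave open whether a practical algorithm can achieve the same guarantee.

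## Appendix A. Dynamic Programming over the Blocks

Fix a table, and let $W^*=\lceil C(\log K+E^*)\rceil$. Consider the family of sets that differ from $T$ in at most $W^*$ points per block. The nonempty blocks lie in an interval of $O(\log n)$ indices, and each block admits at most $(n+1)^{W^*}$ choices.

By Claim 3.1, the cost of the points in a block is determined by the choices in that block and its two neighbors. Scan the blocks in order, with empty blocks added at both ends. A state records the choices in the last two blocks and the number of centers chosen so far. On making the choice for block $j+1$, charge the points and centers of block $j$. In time $n^{O(W^*)}$, this finds the best member of the family of each size.

By Claim 3.2 and Theorem 3.9, every set of excess at most $E^*$ can be replaced by a member of the family with the same size and no larger value. So the program finds a global minimizer of $\Psi$. The table is successful exactly when the best size-$k$ member has excess at most $E^*$, and that member is then optimal among all sets of size $k$. Otherwise, the size of the global minimizer gives the side of the table.
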